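\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\EX}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rsp}{R_{\mathrm{sp}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\def\vone{{\bm 1}}\def\va{{\bm a}}\def\vc{{\bm c}}\def\ve{{\bm e}}
\def\vg{{\bm g}}\def\vp{{\bm p}}\def\vr{{\bm r}}\def\vu{{\bm u}}
\def\vv{{\bm v}}\def\vw{{\bm w}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mG{{\bm G}}\def\mI{{\bm I}}\def\mQ{{\bm Q}}
\def\mU{{\bm U}}\def\mV{{\bm V}}\def\mW{{\bm W}}\def\mY{{\bm Y}}
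\newcommand{\wout}{\hat{\overline{\vw}}}

\title{Decentralized subgradient methods:\\ how much does topology matter after a random split?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-smooth convex losses, the known guarantees for the distributed subgradient method require a number of iterations proportional to $1/\gamma$, where $\gamma$ is the spectral gap of the network. We prove that $1/\sqrt\gamma$ suffices when the dataset is split at random and the local datasets are not too small. We then determine the true dependence on the topology, up to logarithmic factors, on every undirected graph and for every number of parameters. On a ring of $M$ workers with $m\ge M$ examples each and a model with $n$ parameters, the slowdown with respect to a clique is $\tilde\Theta(1+\min\{n/m,M\})$, where the previous bound was $O(M^2)$.
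\end{abstract}

\section{INTRODUCTION}

A training set that is too large for one machine is usually shuffled once, cut into equal parts, and handed to $M$ workers. The workers may share one model through a parameter server or an all-reduce operation. Alternatively, each of them may keep its own model and average it with those of a few neighbors \citep{tsitsiklis86,nedic09}. Classical bounds predict that the second approach needs about $M^2$ times more iterations on a ring than on a clique. In experiments the two topologies are often hard to tell apart \citep{lian17}.

\citet{neglia20} proposed an explanation that covers non-smooth losses and constant learning rates. Their main result multiplies the inverse spectral gap by the variability of the subgradients across workers, and they argue that a random split makes this variability small. Two questions remain open.
\begin{enumerate}
\item Their bound needs the variability \emph{along the iterates}, while their estimate holds at a \emph{fixed} parameter vector. The iterates depend on the split, and subgradients are discontinuous. Does a random split provably help?
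\item The network still enters their bound through the inverse spectral gap. What is the correct quantity?
\end{enumerate}
This paper answers both. Specifically,
\begin{enumerate}
\item we prove a convergence bound in which heterogeneity is measured along the \emph{centralized} trajectory, which does not depend on the split. For a random split it replaces the inverse spectral gap by its square root, in any dimension;
\item we give upper and lower bounds that match up to logarithmic factors on every undirected graph. They show that the effect of the topology is governed by the ratio between the number of parameters and the size of a local dataset.
\end{enumerate}

Section~\ref{s:background} describes the setting and earlier work. Section~\ref{s:analysis} states the results, Sect.~\ref{s:examples} evaluates them on common topologies, and Sect.~\ref{s:concl} lists what is left open. The proofs are in the appendices.

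\section{NOTATION AND BACKGROUND}
\label{s:background}

There are $M\ge2$ workers and $S=mM$ examples. Example $s$ has a loss $f_s:\R^n\to\R$ and a map $\partial f_s$ that returns one subgradient at each point. Both are fixed before the dataset is divided. A \emph{split} is a map $\tau$ from examples to workers that gives $m$ examples to each worker. We want to minimize
\[
F(\vw)=\sum_{j=1}^M F_j(\vw),\qquad F_j(\vw)=\frac1m\sum_{s:\,\tau(s)=j}f_s(\vw),
\]
or equivalently the average loss $f=F/M$. Their minimum values are $F^*$ and $f^*$.

The Distributed Subgradient Method (DSM) with consensus matrix $\mA$ and learning rate $\eta$ is
\begin{equation}
\label{e:dsm}
\mW(k+1)=\mW(k)\mA-\eta\,\mG(k).
\end{equation}
Column $j$ of $\mW(k)$ is the estimate $\vw_j(k)$ of worker $j$. Column $j$ of $\mG(k)$ is the average of $\partial f_s(\vw_j(k))$ over a fresh uniform minibatch of the examples of worker $j$. The minibatch may have any size up to $m$. We write $\overline\vw(k)$ for the average of the estimates and $\Delta\mY=\mY-\mY\vone\vone^\intercal/M$. The output after $K$ iterations is $\wout=\frac1K\sum_{k<K}\overline\vw(k)$, and $D$ is an upper bound on the distance from $\overline\vw(0)$ to the set of minimizers.

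For $L$-Lipschitz convex losses, the standard analysis guarantees $\EX f(\wout)-f^*\le\epsilon$ after
\begin{equation}
\label{e:classic}
O\!\left(\frac{L^2D^2}{\epsilon^2(1-|\lambda_2|)}\right)
\end{equation}
iterations, where $\lambda_2$ is the eigenvalue of $\mA$ with the second largest modulus \citep[see also][for dual averaging]{nedic18,duchi12}. For normal $\mA$ and equal initial estimates, \citet[Prop.~3.1]{neglia20} obtain, after omitting factors that tend to one as $K$ grows,
\begin{equation}
\label{e:old}
\EX F(\wout)-F^*\le\frac{MD^2}{2\eta K}+\frac{\eta E}2+2\eta H\sqrt{\Esp}\left(1-\alpha+\frac{\alpha}{1-|\lambda_2|}\right).
\end{equation}
The constants $E$, $\Esp$, and $H$ are recalled in A5 below, and $\alpha\le1$ measures the alignment of $\Delta\mG(k)$ with the slowest eigenspace. Without information on the iterates one has to take $\Esp=ML^2$ and $\alpha=1$, which gives back~\eqref{e:classic}.

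Most later refinements assume smooth losses. \citet{koloskova20} need heterogeneity to be bounded only at the optimum. \citet{lebars23} and \citet{vogels23} measure it in ways that depend on the graph. \citet{takezawa26} replace the spectral gap by an average over the whole spectrum in the noise term, although not in the heterogeneity term.

For non-smooth losses, \citet{richards20} study independent samples, with a learning rate that shrinks with the spectral gap. \citet{olshevsky20} proves network independence after a transient for learning rates $k^{-\beta}$ with $1/2<\beta<1$, which converge more slowly than $1/\sqrt K$. He also shows that it fails for $\beta=1/2$ with adversarial local functions. \citet{wu26} obtain last-iterate rates from the usual worst-case consensus estimate. We know of no result that improves~\eqref{e:classic} for DSM on general Lipschitz convex losses after a random split. Other algorithms, based on accelerated communication, have a better dependence on the gap \citep{scaman18}. Our subject is iteration~\eqref{e:dsm} itself.

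Several of our tools come from the study of generalization in convex optimization. Comparing two subgradient trajectories through monotonicity is the method of \citet{bassily20}, and \citet{amir22} apply it to a reference trajectory that does not depend on the sample. \citet{carmon23} combine a net with the non-negativity of Bregman divergences. Our lower bound uses almost orthogonal codes as in \citet{feldman16}, steers the iterates through non-smoothness as in \citet{amir21}, and stores the data in one coordinate as in \citet{livni24}.

\section{ANALYSIS}
\label{s:analysis}

The usual analysis treats subgradients as arbitrary inputs to the consensus iteration, so their effect may accumulate for $1/\gamma$ steps. Subgradients of convex functions are not arbitrary. Monotonicity limits how far they can push the workers away from a common reference trajectory.

We work under the following hypotheses.
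\begin{description}
\item[A1] The losses are convex.
\item[A2] $F$ has a minimizer.
\item[A3] The graph of the positive entries of $\mA$ is strongly connected.
\item[A4] $\mA$ is doubly stochastic with positive diagonal. It need not be normal.
\item[A5] For all $k$, $\EX\norm{\mG(k)}_F^2\le E$ and $\EX\norm{\Delta\mG(k)}_F^2\le\Esp$. The matrix of full-batch subgradients has Frobenius norm at most $H\le\sqrt E$ when evaluated at $\mW(k)$, at $\overline\vw(k)$, or at the point $\vx(k)$ defined below.
\end{description}
The proof of~\eqref{e:old} uses $H$ at the first two of these places. For $L$-Lipschitz losses, A5 holds with $E=\Esp=H^2=ML^2$. We also set $\Rsp=\norm{\Delta\mW(0)}_F^2$.

Let $\mQ=\mI-\mA\mA^\intercal$, with pseudoinverse $\mQ^+$. For matrices with $M$ columns define
\[
\En(\mY)=\Tr(\mY\mQ\mY^\intercal),\qquad \norm{\mB}_*^2=\Tr(\mB\mQ^+\mB^\intercal).
\]
We describe the network by three numbers.
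\begin{itemize}
\item $\gamma$ is the smallest positive eigenvalue of $\mQ$. For normal $\mA$ it equals $1-|\lambda_2|^2$, the spectral gap up to a factor of two.
\item $\kappa=\max_jQ^+_{jj}$ is an effective resistance. It is at most $1/\gamma$.
\item $\chi$ is any constant such that $\norm{\mY(\mI-\mA)}_F^2\le\chi\,\En(\mY)$ for all $\mY$.
\end{itemize}
If the positive entries of $\mA$ are at least $a$, then $\kappa\le M/a^2$ and we can take $\chi=1/a-1$ (Appendix~\ref{a:algebra}). Thus $\kappa=O(M)$ and $\chi=O(1)$ on regular graphs of bounded degree with uniform weights.

The \emph{centralized trajectory} is
\[
\vx(0)=\overline\vw(0),\qquad \vx(k+1)=\vx(k)-\frac\eta S\sum_{s=1}^S\partial f_s(\vx(k)).
\]
Let $\mG^c(k)$ be the matrix whose column $j$ is the full-batch subgradient of $F_j$ at $\vx(k)$, and let
\[
Z=\frac1K\sum_{k<K}\norm{\mG^c(k)}_*^2 .
\]
Our main convergence bound holds for every split.

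\begin{prop}
\label{p:main}
Under A1--A5, for all $\eta>0$ and $K\ge1$,
\begin{equation}
\label{e:new}
\EX F(\wout)-F^*\le\frac{MD^2}{2\eta K}+\frac{\eta E}2+2H\sqrt{\frac{\Rsp}{\gamma K}}+\frac{4\eta H}{\sqrt\gamma}\left(\sqrt E+\sqrt{\chi\Esp}+\sqrt Z\right).
\end{equation}
\end{prop}

The first two terms are those of~\eqref{e:old}. The variability $\Esp$ along the iterates is now multiplied by $1/\sqrt\gamma$ instead of $1/\gamma$. Any stronger dependence on the network is confined to $Z$. Bound~\eqref{e:old} can still be the smaller one if $\Esp$ or $\alpha$ is known to be very small. The advantage of $Z$ is that it can be estimated in advance, because $\vx(k)$ does not depend on the split.

From now on we use one more hypothesis, which implies A5.
\begin{description}
\item[A6] The losses are $L$-Lipschitz, the initial estimates are all equal to one fixed vector, and the split is drawn uniformly at random, once, before training.
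\end{description}
Expectations then include the split. We write
\[
\zeta=\sqrt{1+\chi+\kappa/m}.
\]

\begin{cor}
\label{c:split}
Under A1--A4 and A6, for all $\eta>0$ and $K\ge1$,
\[
\EX f(\wout)-f^*\le\frac{D^2}{2\eta K}+\frac{\eta L^2}2+\frac{8\eta L^2\zeta}{\sqrt\gamma}.
\]
With a suitable constant learning rate, the error is at most $\epsilon$ when $K\ge 18\,\zeta L^2D^2/(\epsilon^2\sqrt\gamma)$.
\end{cor}

If $\chi=O(1)$ and $m\ge\kappa$, then $\zeta=O(1)$, and the corollary replaces the spectral gap in~\eqref{e:classic} by its square root. On a ring it is enough that $m\ge M$. Since $\chi=4/\gamma$ is always admissible, the corollary is never worse than~\eqref{e:classic} by more than a constant factor.

To go further we need a finer description of the network. For $b>0$ let
\begin{equation}
\label{e:Gamma}
\Gamma(b)=\max\left\{\sqrt{\vu^\intercal\mQ^+\vu/M}\;:\;\vu\in\R^M,\ \norm\vu_\infty\le1,\ \norm\vu_1\le b\right\}.
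\end{equation}
By duality, $\Gamma(b)$ measures how far the $b$ worst workers can be from the average when the disagreement $\En$ is given. It is non-decreasing, it is constant for $b\ge M$, and
\begin{equation}
\label{e:Gprop}
\Gamma(tb)\le t\,\Gamma(b)\ \text{ for }t\ge1,\qquad \Gamma(b)\le\min\left\{b\sqrt{\kappa/M},\ \sqrt{b/(M\gamma)}\right\}.
\end{equation}
In particular $\Gamma(M)\le1/\sqrt\gamma$. The relevant value of $b$ is $n/m$, which can be read as the number of local datasets that the model is able to memorize.

\begin{prop}
\label{p:dim}
There is an absolute constant $C$ such that, under A1--A4 and A6, for all $\eta>0$ and $K\ge1$,
\[
\EX f(\wout)-f^*\le\frac{3D^2}{2\eta K}+C\eta L^2\zeta\Big(\zeta+\min\big\{\Gamma(M),\ \Gamma(n/m)\ln(KM)\big\}\Big).
\]
\end{prop}

The next result shows that $\Gamma$ cannot be avoided on any undirected graph.

\begin{prop}
\label{p:lower}
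Let $\mA$ be symmetric and satisfy A3--A4. There are $c_0,C_0>0$, depending only on $\chi$, with the following property. Let $m\ge1$, $\eta,L,D>0$, $n\ge80\ln S$, and $K\ge C_0M\kappa$. Then there are $L$-Lipschitz convex losses on $\R^n$, with a common minimizer of norm at most $D$, and subgradient maps for them, such that full-batch DSM started at the origin satisfies, for \emph{every} split,
\[
f(\wout)-f^*\ge c_0\left[\min\left\{LD,\frac{D^2}{\eta K}\right\}+\eta L^2\left(1+\Gamma\Big(\frac n{m\ln S}\Big)\right)\right].
\]
\end{prop}

Fix $\mA,m,n,L,D$. Let $\mathrm{err}(K)$ be the infimum over $\eta$ of the supremum of $\EX f(\wout)-f^*$ over all problems that satisfy A1, A2, and A6, and over all batch sizes.

\begin{cor}
\label{c:tight}
Let $\mA$ be symmetric and satisfy A3--A4. If $m\ge\kappa$, $n\ge80\ln S$, and $K\ge C_0M\kappa$, then, up to factors that depend only on $\chi$,
\[
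1+\Gamma\Big(\frac n{m\ln S}\Big)\ \lesssim\ \frac{K\,\mathrm{err}(K)^2}{L^2D^2}\ \lesssim\ 1+\min\big\{\Gamma(M),\ \Gamma(n/m)\ln(KM)\big\}.
\]
\end{cor}

By~\eqref{e:Gprop}, the topology therefore multiplies the number of iterations by $1+\Gamma(n/m)$, up to logarithmic factors. We discuss the two ends of this range.

\paragraph{Small models.} If $n\le m\sqrt{M/\kappa}$, then $\Gamma(n/m)\le1$. On a regular graph of bounded degree with uniform weights, $m\ge\max\{n,M\}$ thus suffices for DSM to attain the rate $LD/\sqrt K$ up to a logarithm. This holds at every horizon $K$, with the learning rate $D/(L\sqrt K)$ that one would use on a clique.

\paragraph{Large models.} If $n\ge S\ln S$, the two sides of Corollary~\ref{c:tight} agree up to a constant, and the slowdown is $1+\Gamma(M)$ however large the local datasets are. At a fixed parameter vector, the full-batch variability has expectation at most $ML^2/m$ \citep[Prop.~3.3]{neglia20}. Using this value for $\Esp$ in~\eqref{e:old} would make the topology disappear as $m$ grows. Proposition~\ref{p:lower} shows that this approximation is not valid uniformly in $n$.

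\section{EXAMPLES}
\label{s:examples}

Consider the ring with weights $1/3$ and the two-dimensional torus with weights $1/5$. We can take $\chi=2$ and $\chi=4$, respectively. In both cases the diagonal of $\mQ^+$ is constant, so $\kappa=\Tr\mQ^+/M$. In both cases $\gamma$ has a cosine eigenvector $\vu$ with $\norm\vu_\infty=1$ and $\norm\vu_2^2\ge M/2$. Testing~\eqref{e:Gamma} with $b\vu/M$ and using~\eqref{e:Gprop}, we get
\[
\frac b{M\sqrt{2\gamma}}\le\Gamma(b)\le b\sqrt{\frac\kappa M}\quad\text{for }b\le M,\qquad\text{and}\qquad\Gamma(M)=\Theta(1/\sqrt\gamma).
\]

On the ring the eigenvalues $\lambda$ of $\mA$ satisfy $1-\lambda=\frac43\sin^2(\pi q/M)$ for $0\le q<M$, and $1+\lambda\ge2/3$. Since $\sum_{q=1}^{M-1}\sin^{-2}(\pi q/M)=(M^2-1)/3$, we have $\kappa\le3M/8$. Also $\gamma=\Theta(M^{-2})$, and so $\Gamma(b)=\Theta(\min\{b,M\})$.

On the torus the eigenvalues of $\mQ$ are $\Theta((q_1^2+q_2^2)/M)$ for integers $|q_1|,|q_2|\le\sqrt M/2$. Hence $\gamma=\Theta(1/M)$ and $\kappa=O(\ln M)$. Table~\ref{t:rates} collects the consequences.

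\begin{table}[h]
\centering
\caption{Factor multiplying $L^2D^2/\epsilon^2$ in the number of iterations, for a random split with $m\ge\kappa$. The last two columns are both upper and lower bounds under the conditions of Corollary~\ref{c:tight}.}
\label{t:rates}
\medskip
\begin{tabular}{lccc}
\hline
Topology & Previous bound & Worst case over $n$ & Given $n$\\
\hline
Ring & $O(M^2)$ & $\Theta(M)$ & $\tilde\Theta(1+\min\{n/m,M\})$\\
Torus & $O(M)$ & $\Theta(\sqrt M)$ & $\tilde\Theta(1+\min\{n/m,M\}/\sqrt M)$\\
Clique & $O(1)$ & $\Theta(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}
\label{s:concl}

A random split provably weakens the effect of the topology on DSM, without any smoothness. Once $m\ge\kappa$, the slowdown is at most of order $1/\sqrt\gamma$. It is at most logarithmic for small models, while for large models no amount of local data removes it.

Our bounds are not known to be tight when $m<\kappa$ or when $\mA$ is not symmetric, and a logarithmic gap remains for $n<S\ln S$. The lower bound is a worst-case construction that uses full batches, exact arithmetic, and particular subgradients at non-differentiable points. It does not say that the large models used in practice are equally sensitive to the topology.

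\appendix

\section{Notation}

Norms and inner products without a subscript are Euclidean for vectors and Frobenius for matrices. The canonical basis of $\R^M$ is $\ve_1,\dots,\ve_M$, and $t_+=\max\{t,0\}$. For $\vv\in\R^M$ we write $\En(\vv)=\vv^\intercal\mQ\vv$. The time average $\hat\mW=\frac1K\sum_{k<K}\mW(k)$ has columns $\hat\vw_j$. The point $\vw^*$ is the minimizer closest to $\overline\vw(0)$. The symbol $\EX_k$ denotes expectation over the minibatches of iteration $k$, so column $j$ of $\EX_k\mG(k)$ is a subgradient of $F_j$ at $\vw_j(k)$.

\section{Linear algebra facts}
\label{a:algebra}

The matrix $\mA\mA^\intercal$ is symmetric and doubly stochastic, and $(\mA\mA^\intercal)_{ij}\ge A_{ij}A_{jj}$. By A3--A4, the eigenvalues of $\mQ$ lie in $[0,1]$ and its kernel is spanned by $\vone$. In particular $M\kappa\ge\Tr\mQ^+\ge M-1$. If $\mY$ has columns $\vy_j$, then
\begin{equation}
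\label{e:dirichlet}
\En(\mY)=\norm\mY^2-\norm{\mY\mA}^2=\frac12\sum_{i,j}(\mA\mA^\intercal)_{ij}\norm{\vy_i-\vy_j}^2\ge\gamma\norm{\Delta\mY}^2 .
\end{equation}
Neither $\En$ nor $\norm\cdot_*$ changes when the same vector is added to all columns. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{e:dual}
|\ip\mB\mY|\le\norm\mB_*\sqrt{\En(\mY)}\qquad\text{if }\mB\vone=0\text{ or }\mY\vone=0 .
\end{equation}

Suppose that the positive entries of $\mA$ are at least $a$. The number $Q^+_{jj}$ is the maximum of $v_j^2$ over zero-mean vectors with $\En(\vv)\le1$. For such a vector $|v_j|\le\max_i|v_j-v_i|$. Summing along a path of fewer than $M$ edges, each of weight at least $a^2$ in~\eqref{e:dirichlet}, gives $\kappa\le M/a^2$. Next write $\mA=a\mI+(1-a)\mA'$ with $\mA'$ doubly stochastic. Then
\[
\norm{\mY\mA}^2=a\norm\mY^2+(1-a)\norm{\mY\mA'}^2-a(1-a)\norm{\mY-\mY\mA'}^2\le\norm\mY^2-\frac a{1-a}\norm{\mY(\mI-\mA)}^2,
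\]
so $\chi=1/a-1$ is admissible. So is $\chi=4/\gamma$, because $\norm{\mY(\mI-\mA)}\le2\norm{\Delta\mY}$. For symmetric $\mA$, a constant $\chi$ is admissible exactly when every eigenvalue $\lambda\ne1$ satisfies $(1-\lambda)^2\le\chi(1-\lambda^2)$, that is,
\begin{equation}
\label{e:chisym}
1+\lambda\ge2/(1+\chi).
\end{equation}

The first inequality in~\eqref{e:Gprop} follows by replacing $\vu$ with $\vu/t$. The second follows from $|Q^+_{ij}|\le\kappa$ and $\norm\vu_2^2\le\norm\vu_1\norm\vu_\infty$. The standard Gaussian projection argument extends the definition of $\Gamma$ to vector-valued configurations.

\begin{lem}
\label{l:profile}
Let $\vu\in[0,1]^M$ with $\norm\vu_1\le b$, and let $\mV$ have columns $\vv_j$ that sum to zero. Then $\sum_ju_j\norm{\vv_j}\le2\,\Gamma(b)\sqrt{M\En(\mV)}$.
\end{lem}
\begin{proof}
Let $\bm\xi$ be a standard Gaussian vector. Apply~\eqref{e:dual} to the row $\bm\xi^\intercal\mV$ and to $\vu^\intercal$ with suitably changed signs. This gives $\sum_ju_j|\ip{\bm\xi}{\vv_j}|\le\Gamma(b)\sqrt{M\En(\bm\xi^\intercal\mV)}$. Now take expectations, using Jensen's inequality, $\EX|\ip{\bm\xi}{\vv}|\ge\norm\vv/2$, and $\EX\,\En(\bm\xi^\intercal\mV)=\En(\mV)$.
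\end{proof}

\begin{lem}
\label{l:split}
For fixed vectors $\va_1,\dots,\va_S$ and a uniform split,
$\EX\big\lVert\sum_s\va_s\ve_{\tau(s)}^\intercal\big\rVert_*^2\le2\kappa\sum_s\norm{\va_s}^2$.
\end{lem}
\begin{proof}
Let $\kappa_0=\EX Q^+_{\tau(s)\tau(s)}\le\kappa$. Since $\sum_{s'}Q^+_{\tau(s)\tau(s')}=0$, exchangeability gives $\EX Q^+_{\tau(s)\tau(s')}=-\kappa_0/(S-1)$ for $s\ne s'$. The expectation therefore equals $\frac{\kappa_0}{S-1}\big(S\sum_s\norm{\va_s}^2-\norm{\sum_s\va_s}^2\big)$, and $S/(S-1)\le2$.
\end{proof}

\section{Convergence results}

The following inequality is used in the proofs of all three propositions.

\begin{lem}
\label{l:energy}
Let $\mY'=\mY\mA-\eta\mU$ and $\mB\vone=0$, and put $J=\sqrt\chi\norm{\Delta\mU}+\norm\mB_*$. Then
\begin{align}
\norm{\mY'}^2-\norm\mY^2+2\eta\ip{\mU-\mB}\mY&\le-\En(\mY)+2\eta J\sqrt{\En(\mY)}+\eta^2\norm\mU^2\label{e:energy1}\\
&\le\eta^2\big(J^2+\norm\mU^2\big).\label{e:energy2}
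\end{align}
\end{lem}
\begin{proof}
By~\eqref{e:dirichlet}, the left side equals $-\En(\mY)+2\eta\ip\mU{\mY(\mI-\mA)}-2\eta\ip\mB\mY+\eta^2\norm\mU^2$. Since $\mY(\mI-\mA)\vone=0$, we may replace $\mU$ by $\Delta\mU$ in the first inner product. The definition of $\chi$ and~\eqref{e:dual} give~\eqref{e:energy1}. Maximizing over $\sqrt{\En(\mY)}$ gives~\eqref{e:energy2}.
\end{proof}

\begin{lem}
\label{l:consensus}
Fix the split and let $T^2=\frac1K\sum_{k<K}\EX\,\En(\mW(k))$. Under A1--A5,
\[
T\le\sqrt{\Rsp/K}+2\eta\left(\sqrt E+\sqrt{\chi\Esp}+\sqrt Z\right).
\]
\end{lem}
\begin{proof}
Let $\mY(k)=\mW(k)-\vx(k)\vone^\intercal$. Then $\En(\mY(k))=\En(\mW(k))$ and $\norm{\mY(0)}^2=\Rsp$. Moreover $\mY(k+1)=\mY(k)\mA-\eta\mU(k)$, where $\mU(k)=\mG(k)-\mG^c(k)\vone\vone^\intercal/M$. We have $\Delta\mU(k)=\Delta\mG(k)$ and $\EX\norm{\mU(k)}^2\le(\sqrt E+H)^2\le4E$.

Apply~\eqref{e:energy1} with $\mB=\Delta\mG^c(k)$, so that $\mU(k)-\mB=\mG(k)-\mG^c(k)$. The subdifferential of each $F_j$ is monotone, and hence $\ip{\EX_k\mG(k)-\mG^c(k)}{\mY(k)}\ge0$. Taking expectations, averaging over $k<K$, and using the Cauchy--Schwarz inequality, we obtain
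\[
T^2\le2\eta\big(\sqrt{\chi\Esp}+\sqrt Z\big)T+\Rsp/K+4\eta^2E .
\]
The claim follows because $T^2\le pT+q$ with $p,q\ge0$ implies $T\le p+\sqrt q$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

This step is the usual one \citep{nedic09,neglia20}. Averaging~\eqref{e:dsm} over the workers gives
\[
\norm{\overline\vw(k+1)-\vw^*}^2\le\norm{\overline\vw(k)-\vw^*}^2+\frac{\eta^2}M\norm{\mG(k)}^2-\frac{2\eta}M\ip{\mG(k)}{(\overline\vw(k)-\vw^*)\vone^\intercal}.
\]
The subgradient inequality, first at $\vw_j(k)$ and then at $\overline\vw(k)$, gives
\begin{align*}
\ip{\EX_k\mG(k)}{(\overline\vw(k)-\vw^*)\vone^\intercal}&\ge\sum_jF_j(\vw_j(k))-F^*-H\norm{\Delta\mW(k)}\\
&\ge F(\overline\vw(k))-F^*-2H\norm{\Delta\mW(k)}.
\end{align*}
Summing over $k$ and using convexity, we get
\[
\EX F(\wout)-F^*\le\frac{MD^2}{2\eta K}+\frac{\eta E}2+\frac{2H}K\sum_{k<K}\EX\norm{\Delta\mW(k)}.
\]
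By~\eqref{e:dirichlet} the last term is at most $2HT/\sqrt\gamma$. Lemma~\ref{l:consensus} completes the proof. \qed

\subsection{Proof of Corollary~\ref{c:split}}

We have $\mG^c(k)=\frac1m\sum_s\partial f_s(\vx(k))\ve_{\tau(s)}^\intercal$, and the vectors $\partial f_s(\vx(k))$ do not depend on $\tau$. Lemma~\ref{l:split} gives $\EX Z\le2ML^2\kappa/m$. Apply Lemma~\ref{l:consensus} to each split with $\Rsp=0$ and $E=\Esp=ML^2$. Minkowski's inequality then gives
\begin{equation}
\label{e:Tbound}
\sqrt{\EX T^2}\le2\eta L\sqrt M\big(1+\sqrt\chi+\sqrt{2\kappa/m}\big)\le4\eta L\zeta\sqrt M .
\end{equation}
Insert this in the last step of the previous proof, with $H=L\sqrt M$, and divide by $M$. The resulting bound is at most $D^2/(2\eta K)+9\eta L^2\zeta/\sqrt\gamma$. Its minimum over $\eta$ is $LD\sqrt{18\zeta/(K\sqrt\gamma)}$. \qed

\section{Proof of Proposition~\ref{p:dim}}

We first show that the local models fit their own examples. We then show that $\wout$ carries too little information about the split to be much worse on the whole dataset.

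\subsection{The local models fit their own examples}

By the sum rule there are subgradients $\vg_s^*$ of $f_s$ at $\vw^*$ with $\sum_s\vg_s^*=0$. They do not depend on the split. Let
\[
h_s(\vw)=f_s(\vw)-f_s(\vw^*)-\ip{\vg_s^*}{\vw-\vw^*}.
\]
These functions are convex, non-negative, and $2L$-Lipschitz, and their average is $f-f^*$.

Apply~\eqref{e:energy2} with $\mY=\mW(k)-\vw^*\vone^\intercal$, $\mU=\mG(k)$, and $\mB=\frac1m\sum_s\vg_s^*\ve_{\tau(s)}^\intercal$. We have $\mB\vone=0$ and $\ip{\EX_k\mU-\mB}\mY\ge\frac1m\sum_sh_s(\vw_{\tau(s)}(k))$. By Lemma~\ref{l:split},
\[
\EX\big[J^2+\norm\mU^2\big]\le ML^2(2\chi+4\kappa/m+1)\le4ML^2\zeta^2 .
\]
Summing over $k$ and using the convexity of $h_s$, we obtain
\begin{equation}
\label{e:local}
\Psi:=\EX\,\frac1S\sum_sh_s(\hat\vw_{\tau(s)})\le\frac{D^2}{2\eta K}+2\eta L^2\zeta^2 .
\end{equation}
Let $\mV=\Delta\hat\mW$, with columns $\vv_j=\hat\vw_j-\wout$. By the convexity of $\En$ and~\eqref{e:Tbound},
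\begin{equation}
\label{e:V}
\sqrt{\EX\,\En(\mV)}\le4\eta L\zeta\sqrt M .
\end{equation}
The Lipschitz property and Lemma~\ref{l:profile} with $\vu=\vone$ now give
\[
\EX f(\wout)-f^*\le\Psi+\frac{2L}M\,\EX\sum_j\norm{\vv_j}\le\Psi+16\eta L^2\zeta\,\Gamma(M).
\]
This proves the bound with $\Gamma(M)$. It remains to prove the bound with $\Gamma(n/m)$.

\subsection{What the output reveals about the split}

The point $\wout$ lies within distance $\eta LK$ of the initial point. This ball has an $\eta L$-net with $N\le(3K)^n$ points. Let $\vx$ be the net point closest to $\wout$, with ties broken in a fixed way. We reveal $\vx$ first and then the positions of the examples, one at a time. Let $\mathcal F_s$ be the $\sigma$-field generated by $\vx,\tau(1),\dots,\tau(s)$, and define
\[
p_{sj}=\PR\big(\tau(s)=j\mid\tau(1),\dots,\tau(s-1)\big),\qquad q_{sj}=\PR\big(\tau(s)=j\mid\mathcal F_{s-1}\big),
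\]
\[
r_{sj}=(p_{sj}-2q_{sj})_+,\qquad \delta_s=\sum_jr_{sj}\le1,\qquad X=\sum_s\delta_s .
\]
The proof of the next lemma uses the classical Hellinger martingale.

\begin{lem}
\label{l:info}
$\sqrt{\EX X^2}\le2\ln N+6$.
\end{lem}
\begin{proof}
Let $\rho_s=\sum_j\sqrt{p_{sj}q_{sj}}$. It is positive almost surely, because $q_{sj}>0$ implies $p_{sj}>0$. The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives $\delta_s\le4(1-\rho_s)\le4\ln(1/\rho_s)$.

Each factor of $\prod_s\rho_s^{-1}\sqrt{p_{s\tau(s)}/q_{s\tau(s)}}$ has conditional mean one given $\mathcal F_{s-1}$. So the product has mean one given $\vx$. By Bayes' rule,
\[
\prod_s\frac{p_{s\tau(s)}}{q_{s\tau(s)}}=\frac{\PR(\tau)}{\PR(\tau\mid\vx)}=\frac{\PR(\vx)}{\PR(\vx\mid\tau)}\ge\PR(\vx).
\]
Hence $\EX[e^{X/4}\mid\vx]\le\PR(\vx)^{-1/2}$, and $\EX e^{X/4}\le\sum_{\vx}\PR(\vx)^{1/2}\le\sqrt N$. By Markov's inequality, $\PR(X>2\ln N+4t)\le e^{-t}$ for $t\ge0$. It follows that $\sqrt{\EX X^2}\le2\ln N+4\sqrt2$.
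\end{proof}

\subsection{Reweighting the examples}

Let $\theta_s=\min\{2,\,p_{s\tau(s)}/q_{s\tau(s)}\}$, and let $\vp_s,\vr_s\in\R^M$ have entries $p_{sj}$ and $r_{sj}$. Since $\min\{2q,p\}=p-(p-2q)_+$,
\begin{equation}
\label{e:comp}
\EX[\theta_s\ve_{\tau(s)}\mid\mathcal F_{s-1}]=\vp_s-\vr_s .
\end{equation}
In particular, the weight $\theta_s+\delta_s$ lies in $[0,3]$ and has conditional mean one.

Let $\vg_s=\partial f_s(\vx)-\vg_s^*$. This is a subgradient of $h_s$ at $\vx$. It is $\mathcal F_0$-measurable and has norm at most $2L$. We have
\[
h_s(\hat\vw_{\tau(s)})\ge h_s(\vx+\vv_{\tau(s)})-2\eta L^2\ge h_s(\vx)+\ip{\vg_s}{\vv_{\tau(s)}}-2\eta L^2 .
\]
Multiply by $\theta_s+\delta_s$, average over $s$, and take expectations. Using $h_s\ge0$ and $f(\wout)\le f(\vx)+\eta L^2$, we get
\begin{equation}
\label{e:reweight}
\EX f(\wout)-f^*\le3\Psi+3\eta L^2-\frac1S\,\EX\ip{\mB_1+\mB_2+\mB_3}\mV .
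\end{equation}
Here $\sum_s(\theta_s+\delta_s)\vg_s\ve_{\tau(s)}^\intercal$ has been written as the sum of
\[
\mB_1=\sum_s\vg_s(\theta_s\ve_{\tau(s)}-\vp_s+\vr_s)^\intercal,\qquad
\mB_2=\sum_s\vg_s\vp_s^\intercal,\qquad
\mB_3=\sum_s\vg_s(\delta_s\ve_{\tau(s)}-\vr_s)^\intercal .
\]

By~\eqref{e:comp}, the terms of $\mB_1$ are martingale differences. They are therefore orthogonal in expectation for the inner product that defines $\norm\cdot_*$. Bounding each conditional variance by the second moment gives
\[
\EX\norm{\mB_1}_*^2\le\sum_s\EX\big[\norm{\vg_s}^2\theta_s^2Q^+_{\tau(s)\tau(s)}\big]\le16L^2S\kappa .
\]

For $\mB_2$, let $t=S-s+1$. The entry $p_{sj}$ is the fraction of the $t$ unfilled places that belong to worker $j$, so $\vp_s=\frac1t\sum_{s'\ge s}\ve_{\tau(s')}$. Lemma~\ref{l:split} gives $\EX\norm{\vp_s^\intercal}_*^2\le2\kappa/t$. By Minkowski's inequality,
\[
\sqrt{\EX\norm{\mB_2}_*^2}\le2L\sum_{t=1}^S\sqrt{2\kappa/t}\le6L\sqrt{S\kappa}.
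\]
Together with~\eqref{e:dual} and~\eqref{e:V}, these two estimates give
\begin{equation}
\label{e:B12}
\frac1S\,\EX|\ip{\mB_1+\mB_2}\mV|\le40\,\eta L^2\zeta\sqrt{\kappa/m}\le40\,\eta L^2\zeta^2 .
\end{equation}

Column $j$ of $\mB_3$ has norm at most $2Lmu_j$, where $u_j=\frac1m\big(\sum_{s:\tau(s)=j}\delta_s+\sum_sr_{sj}\big)$. We have $\norm\vu_1=2X/m$. Since $r_{sj}\le p_{sj}\le\min\{1,m/t\}$, we also have $\norm\vu_\infty\le2+\ln M$. Let $\Lambda=2+\ln M+2X/n$. Then Lemma~\ref{l:profile} applies to $\vu/\Lambda$ with $b=n/m$, and
\[
|\ip{\mB_3}\mV|\le4Lm\,\Lambda\,\Gamma(n/m)\sqrt{M\En(\mV)} .
\]
By Lemma~\ref{l:info}, $\sqrt{\EX\Lambda^2}\le14+\ln M+4\ln(3K)$. The Cauchy--Schwarz inequality and~\eqref{e:V} give
\begin{equation}
\label{e:B3}
\frac1S\,\EX|\ip{\mB_3}\mV|\le16\,\eta L^2\zeta\,\Gamma(n/m)\big(14+\ln M+4\ln(3K)\big).
\end{equation}
The last factor is $O(\ln(KM))$ because $M\ge2$. Inserting~\eqref{e:local}, \eqref{e:B12}, and~\eqref{e:B3} in~\eqref{e:reweight} completes the proof. \qed

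\section{Proof of Proposition~\ref{p:lower}}

In our construction the workers first learn the split through one coordinate. They then start an oscillation that singles out a direction associated with this split. Along that direction each worker can fit its own examples, but no common model can fit all of them.

We fix the constants
\[
\ell=\frac L6,\qquad C_1=\Big(\sqrt\chi\,(3+\sqrt\chi)+\frac{1+\chi}2\Big)^2+(3+\sqrt\chi)^2,\qquad \beta=\frac\ell{8\sqrt{C_1}},\qquad C_0=16(4+8C_1),
\]
\[
R=\frac{\eta\ell^2}{8\beta}\sqrt{M\kappa},\qquad\nu=\frac\beta{\sqrt{M\kappa}},\qquad k_0=M+2,\qquad d=\Big\lfloor\frac n{80\ln S}\Big\rfloor\ge1 .
\]
Since $C_1\ge9$ and $M\kappa\ge M-1\ge1$, they satisfy
\begin{equation}
\label{e:consts}
\nu\le\beta\le\ell/24,\qquad \nu R=\eta\ell^2/8,\qquad R\ge2\eta\beta\sqrt{M\kappa},\qquad k_0\le4M\kappa .
\end{equation}
Two splits are \emph{equivalent} if they differ by a permutation of the workers that preserves $\mA$. Equivalent splits produce the same $\wout$, so it suffices to analyze one representative of each class.

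\subsection{Storing the split in one coordinate}

\begin{lem}
\label{l:register}
For every $\epsilon_0>0$ there are differentiable, convex, $\epsilon_0$-Lipschitz functions $\phi_1,\dots,\phi_S$ on $\R$, all minimized at $-\eta(k_0+1)\epsilon_0$, with the following property. Let $r_j(k)$ be the iterates of full-batch DSM on these functions, started at $0$. For $k\le k_0$, the number $r_j(k)$ alone determines $k$. The number $r_j(k_0)$ alone determines the class of the split.
\end{lem}
\begin{proof}
Write $\psi_s=\phi_s'$. Unrolling~\eqref{e:dsm} gives
\begin{equation}
\label{e:register}
r_j(k)=-\frac\eta m\sum_{h<k}\sum_s(\mA^{k-1-h})_{\tau(s),j}\;\psi_s\big(r_{\tau(s)}(h)\big).
\end{equation}
Let $\mathcal R_k$ be the finite set of values of $r_j(k)$ over all workers and splits, so that $\mathcal R_0=\{0\}$. Let $\mathbb K$ be the countable field generated by the entries of $\mA$.

We define the $\psi_s$ on $\mathcal R_0,\dots,\mathcal R_{k_0-1}$ in this order. Suppose that $\mathcal R_k$ is disjoint from the earlier sets. Choose the numbers $\psi_s(r)\in(0,\epsilon_0)$ for $r\in\mathcal R_k$ one at a time. We require that each $\psi_s$ remain strictly increasing on the points treated so far, and that all the chosen numbers remain linearly independent over $\mathbb K$. The first condition leaves a non-empty open interval and the second removes a countable set, so a choice exists.

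By~\eqref{e:register}, each point of $\mathcal R_{k+1}$ involves one of the new numbers with a non-zero coefficient, while no point of an earlier set does. Hence $\mathcal R_{k+1}$ is disjoint from the earlier sets, and the induction continues. All the points lie in $[-\eta k_0\epsilon_0,0]$. Extend each $\psi_s$ to a continuous non-decreasing function with values in $[0,\epsilon_0]$ that vanishes up to $-\eta(k_0+1)\epsilon_0$.

Disjointness shows that $r_j(k)$ determines $k$. By linear independence it also determines each coefficient $(\mA^{k-1-h})_{\tau(s),j}$ and, when this is not zero, the point $r_{\tau(s)}(h)$. In particular, for every $s$, the number $r_i(2)$ determines $A_{\tau(s),i}$ and whether $\tau(s)=i$. By A3--A4 all entries of $\mA^{k_0-3}=\mA^{M-1}$ are positive, so $r_j(k_0)$ determines $r_{\tau(s')}(2)$ for every $s'$. For all $s,s'$ it therefore determines $A_{\tau(s),\tau(s')}$ and whether $\tau(s)=\tau(s')$. These data determine the class of $\tau$.
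\end{proof}

\subsection{A configuration with large disagreement}

The next proof uses the dyadic truncation familiar from Maz'ya's capacitary inequalities.

\begin{lem}
\label{l:target}
There are a set $I$ of at most $d$ integers, points $\vy_1^\circ,\dots,\vy_M^\circ\in\prod_{i\in I}[0,2^i]$, and triples $(j_p^+,j_p^-,i_p)$ for $p=1,\dots,d'$, where $1\le d'\le d$ and $i_p\in I$, such that the following holds with $a_p=2^{i_p}$.
\begin{enumerate}
\item[(a)] Each worker occurs at most $m$ times among the $2d'$ workers $j_p^\pm$.
\item[(b)] Coordinate $i_p$ of $\vy_j^\circ$ equals $a_p$ for $j=j_p^+$ and $0$ for $j=j_p^-$.
\item[(c)] $\En\big((\vy_1^\circ,\dots,\vy_M^\circ)\big)\le\eta^2\beta^2M$, $\norm{\vy_j^\circ}\le R$, and $a_p\le R/2$.
\item[(d)] $\sum_pa_p\ge\eta\beta S\,\Gamma(d/m)/16$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal N(\vv)=\max\{\ip\vu\vv:\norm\vu_\infty\le1,\ \norm\vu_1\le d/m\}$. If each $|v_j|$ is listed $m$ times, then $m\mathcal N(\vv)$ is the sum of the $\min\{d,S\}$ largest numbers in the list. The norm $\mathcal N$ is invariant under permutations. By convexity, replacing all entries by their mean does not increase it.

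Take a maximizer $\vu$ in~\eqref{e:Gamma} for $b=d/m$. Scale $\mQ^+\vu$ to a zero-mean vector $\vv^0$ with $\En(\vv^0)=\eta^2\beta^2M$. Then $\mathcal N(\vv^0)\ge\ip\vu{\vv^0}=\eta\beta M\Gamma(d/m)$. Let $\vv'$ be $\vv^0$ minus a median of its entries. Since $\vv^0$ is $\vv'$ minus its mean, $\mathcal N(\vv^0)\le2\mathcal N(\vv')$. Hence the positive part or the negative part of $\vv'$ is a vector $\vv\ge0$ that vanishes on at least half of the workers and satisfies
\[
\En(\vv)\le\eta^2\beta^2M,\qquad \mathcal N(\vv)\ge\eta\beta M\,\Gamma(d/m)/4 .
\]
By~\eqref{e:dual}, each entry of $\vv$ is within $\sqrt{\kappa\En(\vv)}$ of the mean. As some entry is zero, \eqref{e:consts} gives $\norm\vv_\infty\le R$.

List $m$ times each worker with $v_j>0$, in decreasing order of $v_j$. Let $j_1^+,\dots,j_{d'}^+$ be the first $d$ items, or all items if there are fewer. Then $d'\le S/2$ and $\sum_pv_{j_p^+}=m\mathcal N(\vv)$. Choose the $j_p^-$ among the workers with $v_j=0$, using each at most $m$ times. This gives (a).

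Define $i_p$ by $2^{i_p+1}\le v_{j_p^+}<2^{i_p+2}$, and let $I$ be the set of these integers. Then $v_{j_p^+}/4<a_p\le R/2$, which gives (d). Let coordinate $i$ of $\vy_j^\circ$ be $\min\{(v_j-2^i)_+,2^i\}$, which gives (b). The intervals $(2^i,2^{i+1})$ are disjoint, so $\norm{\vy_j^\circ-\vy_{j'}^\circ}_1\le|v_j-v_{j'}|$ and $\norm{\vy_j^\circ}_1\le v_j$. Together with~\eqref{e:dirichlet}, this gives (c).
\end{proof}

\subsection{The losses}

A \emph{code} $\omega$ is a list of $2d'$ distinct examples $(s_p^+,s_p^-)_{p\le d'}$. There are at most $S^{2d}$ codes. By (a), we can assign to each representative split $\tau$ a code with $\tau(s_p^\pm)=j_p^\pm$ for all $p$.

Let $n_0=\lceil32d\ln S\rceil$. Choose unit vectors $\vc_\omega\in\R^{n_0}$ with $|\ip{\vc_\omega}{\vc_{\omega'}}|\le1/2$ for $\omega\ne\omega'$. They exist because, for random sign vectors, a given pair fails with probability at most $2e^{-n_0/8}\le2S^{-4d}$ by Hoeffding's inequality, and there are fewer than $S^{4d}/2$ pairs.

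The parameter is $\vw=(\vx,\vy,\vz,r,u,u')$, with $\vx,\vz\in\R^{n_0}$, $\vy\in\R^I$, and three scalars. This takes at most $2n_0+d+3\le80d\ln S\le n$ coordinates. Any other coordinates are unused. Define
\[
\Phi(\vx,\vz)=\max\Big\{\nu R,\ \max_\omega\big(\ell\,|\ip{\vc_\omega}\vx|+\nu\norm{\vz-R\vc_\omega}\big)\Big\},\qquad t_\omega(\vz)=2-\frac2R\ip{\vc_\omega}\vz .
\]
Let $P_s(\vy,\vz)$ be the maximum of $0$ and of all the following affine functions:
\begin{equation}
\label{e:gates}
\begin{aligned}
&a_p-y_{i_p}-a_pt_\omega(\vz),&&\text{for each $(\omega,p)$ such that $s$ is the entry $s_p^+$ of $\omega$},\\
&y_{i_p}-a_pt_\omega(\vz),&&\text{for each $(\omega,p)$ such that $s$ is the entry $s_p^-$ of $\omega$}.
\end{aligned}
\end{equation}
Since $a_p\le R/2$, the function $P_s$ is $\sqrt2$-Lipschitz. Take $\phi_s$ from Lemma~\ref{l:register} with $\epsilon_0=\min\{\ell,D/(2\eta(k_0+1))\}$, and let $\mu=\min\{\ell,D/(4\eta K)\}$. The losses are
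\begin{equation}
\label{e:losses}
f_s(\vw)=\Phi(\vx,\vz)+\beta P_s(\vy,\vz)+\phi_s(r)+\ell|u|+\mu|u'-D/2| .
\end{equation}
They are convex and $L$-Lipschitz, because $\Phi$ is $2\ell$-Lipschitz and the other four terms are $\ell$-Lipschitz. At $(\vx,\vy,\vz)=0$, every piece of $\Phi$ equals $\nu R$ and every function in~\eqref{e:gates} is negative. So each term of each loss is minimized at $(0,0,0,-\eta(k_0+1)\epsilon_0,0,D/2)$. This point has norm at most $D$.

The subgradient maps make the following choices and are arbitrary otherwise.
\begin{itemize}
\item For $\ell|u|$ at $u=0$, return $\ell$.
\item For $\Phi+\beta P_s$ at $(\vx,\vy,\vz)=0$ with $r\notin\mathcal R_{k_0}$, return $0$.
\item For $\Phi+\beta P_s$ at $(\vx,\vy,\vz)=0$ with $r\in\mathcal R_{k_0}$, read the class of the split from $r$. Let $\omega$ be the code of its representative, and return $(\frac\ell2\vc_\omega,\,0,\,-\nu\vc_\omega)$.
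\end{itemize}
The last vector is a subgradient of the active piece $\omega$ of $\Phi$. All these choices depend only on $s$ and $\vw$.

\subsection{The trajectory}

Fix a representative split and its code $\omega$. By Lemma~\ref{l:register}, all workers keep $(\vx,\vy,\vz)=0$ up to time $k_0$. At time $k_0+1$ they all have $\vx=-\frac{\eta\ell}2\vc_\omega$.

Suppose that $\vx=\pm\frac{\eta\ell}2\vc_\omega$, and let $\vz$ be arbitrary. The piece $\omega$ of $\Phi$ equals $\eta\ell^2/2+\nu\norm{\vz-R\vc_\omega}$, which exceeds $\nu R$. Since $\norm{\vc_\omega-\vc_{\omega'}}\le\sqrt3$, any other piece $\omega'$ is at most $\eta\ell^2/4+\nu\norm{\vz-R\vc_\omega}+\sqrt3\,\nu R$. This is strictly smaller, because $\nu R=\eta\ell^2/8$. So $\Phi$ coincides with the piece $\omega$ near this point, and the next step changes $\vx$ to $-\vx$ at every worker. By induction this remains true at all later times.

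From time $k_0$ on, the coordinates $(\vy,\vz)$ therefore follow DSM for the local functions
\[
\tilde F_j(\vy,\vz)=\nu\norm{\vz-R\vc_\omega}+\frac\beta m\sum_{s:\tau(s)=j}P_s(\vy,\vz),
\]
which are $3\beta$-Lipschitz.

We claim that $\tilde F_j(\vy_j^\circ,R\vc_\omega)=0$. For a code $\omega'\ne\omega$ we have $t_{\omega'}(R\vc_\omega)\ge1$. Since $0\le y_{i_p}\le a_p$, the functions~\eqref{e:gates} of this code are non-positive. For the code $\omega$ we have $t_\omega(R\vc_\omega)=0$, and the example $s_p^\pm$ belongs to worker $j_p^\pm$. Its function~\eqref{e:gates} vanishes there by (b). This proves the claim.

Let $\mW^\circ$ have columns $(\vy_j^\circ,R\vc_\omega)$. Let $\mY(k)$ be the $(\vy,\vz)$ rows of $\mW(k)$ minus $\mW^\circ$, and let $\tilde\mG(k)$ be the same rows of $\mG(k)$. Then
\[
\mY(k+1)=\mY(k)\mA-\eta\big(\tilde\mG(k)+\mB\big),\qquad\mB=\mW^\circ(\mI-\mA)/\eta,\qquad \mB\vone=0 .
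\]
By (c), $\norm\mB\le\beta\sqrt{\chi M}$. The matrix $\mA$ is symmetric, and~\eqref{e:chisym} gives $(1-\lambda)^2/(1-\lambda^2)\le(1-\lambda^2)(1+\chi)^2/4$ for its eigenvalues $\lambda\ne1$. Hence $\norm\mB_*\le\frac{1+\chi}2\beta\sqrt M$. With $\mU=\tilde\mG(k)+\mB$, the right side of~\eqref{e:energy2} is thus at most $C_1\eta^2\beta^2M$.

By convexity and the claim, $\ip{\tilde\mG(k)}{\mY(k)}\ge\nu\sum_j\norm{\vz_j(k)-R\vc_\omega}$ for $k\ge k_0$. Also $\norm{\mY(k_0)}^2\le2MR^2$. Summing~\eqref{e:energy2} gives
\[
2\eta\nu\sum_{k=k_0}^{K-1}\sum_j\norm{\vz_j(k)-R\vc_\omega}\le2MR^2+C_1K\eta^2\beta^2M .
\]
Let $\hat\vy$ and $\hat\vz$ be the corresponding parts of $\wout$. Accounting for the first $k_0$ iterates, where $\vz=0$, we obtain
\[
\frac{\norm{\hat\vz-R\vc_\omega}}R\le\frac{k_0}K+\frac R{\eta\nu K}+\frac{C_1\eta\beta^2}{2\nu R}\le\frac{(4+8C_1)M\kappa}K+\frac1{16}\le\frac18 .
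\]

\subsection{The error}

The last inequality gives $t_\omega(\hat\vz)\le1/4$. Adding the two functions~\eqref{e:gates} of the pair $(\omega,p)$ cancels $\hat\vy$, and so
\[
P_{s_p^+}(\hat\vy,\hat\vz)+P_{s_p^-}(\hat\vy,\hat\vz)\ge a_p\big(1-2t_\omega(\hat\vz)\big)\ge a_p/2 .
\]
The $2d'$ examples are distinct. By (d), the second term of~\eqref{e:losses} contributes at least $\eta\beta^2\Gamma(d/m)/32$ to $f(\wout)-f^*$. Since $d\ge n/(160\ln S)$, \eqref{e:Gprop} gives $\Gamma(d/m)\ge\Gamma(n/(m\ln S))/160$.

The coordinate $u$ alternates between $0$ and $-\eta\ell$. It contributes $\eta\ell^2\lfloor K/2\rfloor/K\ge\eta\ell^2/3$. The coordinate $u'$ never exceeds $\eta\mu K\le D/4$, so it contributes at least $\mu D/4$. The terms $\Phi$ and $\phi_s$ contribute non-negative amounts. Adding these contributions proves the proposition. \qed

\section{Proof of Corollary~\ref{c:tight}}

If $m\ge\kappa$, then $\zeta^2\le2+\chi$. The upper bound follows by minimizing the bound of Proposition~\ref{p:dim} over $\eta$.

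For the lower bound, fix any $\eta$ and apply Proposition~\ref{p:lower}. Write $\Gamma'=1+\Gamma(n/(m\ln S))$. If $D^2/(\eta K)\le LD$, the inequality between arithmetic and geometric means shows that the error is at least $2c_0LD\sqrt{\Gamma'/K}$. Otherwise the error is at least $c_0LD$. This is at least $c_0LD\sqrt{\Gamma'/K}$, because~\eqref{e:Gprop} gives $\Gamma'\le1+\sqrt{M\kappa}\le K$. \qed

\end{document}
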